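\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Beyond Completion of Squares: A Fenchel--Young Proof for Nonquadratic $H_\infty$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajar, Ghane and Hassibi extended full-information $H_\infty$ control of discrete-time linear systems with invertible state matrix to differentiable, even, strictly convex costs. We give a shorter proof of their main theorem, based on reading its Riccati-like equation as the conjugate of an infimal convolution. The Fenchel--Young inequality gives performance and stability, and its equality case gives the parametrization of all controllers. One minimization gives the converse, for storage functions that satisfy their stationarity condition. The theorem exists in two forms. We prove in full the revised form, which has an arbitrary initial state and a supercoercive disturbance cost. The original form, with zero initial state, claims that a concavity condition is necessary, and a scalar example shows that this claim is false. We prove its sufficiency, parametrization and stability claims. We also derive its Riccati-like equation from solvability when the stationary disturbance is differentiable in the state, as the original derivation supposes.
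\end{abstract}

\section{Introduction and Related Works}

The $H_\infty$ problem asks for a controller that bounds the gain from disturbance to cost \cite{zames}. For linear systems with quadratic costs it is solved by a Riccati equation and a completion of squares \cite{dgkf,hsk}. Hajar, Ghane and Hassibi \cite{orig} carried this solution over to strictly convex costs, with Bregman divergences in the role of squares. Related constructions treat regulation \cite{lqr} and tracking \cite{track}.

Their main result, \cite[Thm.~2]{orig}, ties solvability to a Riccati-like equation and a concavity condition. A revision \cite[Thm.~2]{rev} replaces concavity by the existence of a unique worst-case disturbance, adds hypotheses, and frees the initial state. These two versions contain the only proofs we know, and they follow the same route. The cost is expanded about a stationary point, moved to dual variables, rearranged by a three-point identity, and moved back. This inverts the input matrix, so nonsquare input matrices need a second computation. The Riccati-like equation is then found by integrating an identity between gradients. Our goal is a proof that needs none of these steps.

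Our contributions, for differentiable, even, strictly convex costs and an invertible state matrix, are the following.
\begin{itemize}
\item \textbf{Sufficiency from one inequality:} The Riccati-like equation alone makes the central controller stabilizing and gives the performance bound, for any input matrix.
\item \textbf{Parametrization from its equality case:} Under concavity, or for a supercoercive disturbance cost, the Bregman formula is the expansion of two nonnegative functions about their zeros.
\item \textbf{Necessity from one minimization:} For a stationary storage function, solvability from every initial state yields the Riccati-like equation. Zero initial state suffices if the stationary disturbance is differentiable.
\item \textbf{The status of concavity:} The necessity of concavity claimed in \cite{orig} is false, so that clause cannot be proved. It does follow from the Riccati-like equation when the disturbance cost is quadratic.
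\end{itemize}

\paragraph*{Links to convex duality and dissipativity}
The tools are classical. Telescoping a storage inequality is the method of Willems \cite{willems}, and \eqref{eq:BI} below is a Bellman--Isaacs equation \cite{basar}. The use of conjugation to turn a dynamic programming step into a sum goes back to Bellman and Karush \cite{bk}; see also \cite{km}. Solving an infimal convolution equation by a maximization is known as deconvolution \cite{mv,hu}. Appendix~\ref{app:A} uses an instance of the principle that a smooth conjugate forces convexity \cite{vhz}.

From \cite{orig} we keep the minimization formula for $g$ and the Lyapunov inequality. From \cite{rev} we keep the test disturbance in the converse, the differentiation of a nonnegative function at its zero, and the strict convexity of an attained maximum. All are proved again here. The design result \cite[Thm.~3]{rev} already omits the side condition in a special case, so we claim no priority for noticing that it can be redundant. Our comparison with \cite{rev} rests on its main text, as we have not examined its appendices.

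\section{Preliminaries}

\subsection{Notations}
The conjugate of a function $f:\R^n\to\R$, convex or not, is
\[
f^\ast(\xi)=\sup_x\{\xi^\top x-f(x)\}\in(-\infty,+\infty].
\]
We call $f$ \emph{supercoercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Writing $\min$ or $\max$ asserts that the extremum is attained.

\subsection{The Quadratic Framework}
The system is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k,w_k\in\R^n$ and $u_k\in\R^d$. For positive definite weights $Q,R,S$, invertible $A$ and $P\succ Q$, the $H_\infty$ Riccati equation can be written as \cite{orig}
\[
P^{-1}+BR^{-1}B^\top=A(P-Q)^{-1}A^\top+\gamma^{-2}S^{-1}.
\]
The inverse of the left side gives the least cost of controlling from a point $z$. The inverse of the right side gives the least cost of producing $z$ as $Ax+w$. The equation says that these two costs agree, and this is the reading that we extend.

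\subsection{Conjugates and Bregman Divergence}
The proofs import only the following textbook facts.

\begin{lemma}[{\cite[\S\S8, 10, 12, 13, 23, 25--27]{rock}}]\label{lem:cvx}
Let $f:\R^n\to\R$.
\begin{enumerate}
\item[(i)] \textbf{Fenchel--Young:} $f(x)+f^\ast(\xi)\ge\xi^\top x$, with equality exactly when $\xi$ is a subgradient of $f$ at $x$. Also $f^{\ast\ast}\le f$ and $f^{\ast\ast\ast}=f^\ast$.
\item[(ii)] \textbf{Subgradients:} If $f$ is convex, it is continuous, equals $f^{\ast\ast}$, and has a subgradient everywhere. It is differentiable exactly where the subgradient is unique, and that subgradient is $\nabla f$.
\item[(iii)] \textbf{Inversion:} If $f$ is strictly convex and differentiable, $\nabla f$ is injective, with inverse $\nabla f^\ast$ on its range. This range is $\R^n$ if $f$ is supercoercive.
\item[(iv)] \textbf{Minimizers:} If $f$ is convex with a unique minimizer, its sublevel sets are compact and every minimizing sequence converges to that point.
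\end{enumerate}
\end{lemma}

For any differentiable $f$, set
\[
D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y).
\]
This is linear in $f$ and zero for constant $f$. Since the gradient vanishes at a minimum,
\begin{equation}\label{eq:zero}
f\ge0\ \text{ and }\ f(y)=0\quad\Longrightarrow\quad f=D_f(\cdot,y).
\end{equation}

\section{Infinite-Horizon $H_\infty$ Control with Convex Costs}

\subsection{Problem Setting}
Let $q,r,s$ be the state, input and disturbance costs, let $p$ be the storage function, and fix $\gamma>0$. Put $s_\gamma:=\gamma^2s$ and $m:=p-q$. The one-step balance is
\begin{align*}
L(x,u,w):={}&p(x)-p(Ax+Bu+w)\\
&+s_\gamma(w)-q(x)-r(u).
\end{align*}

\begin{problem}\label{pb}
Find a causal time-invariant policy $u_k=\mathcal F(x_0,w_0,\dots,w_k)$ such that, for all $T\ge1$ and all $\{w_k\}$,
\[
J_T:=\sum_{k=0}^T L(x_k,u_k,w_k)\ge0 .
\]
\end{problem}

After telescoping, the requirement reads
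\[
p(x_{T+1})+\sum_{k=0}^T[q(x_k)+r(u_k)]\le p(x_0)+\gamma^2\sum_{k=0}^Ts(w_k).
\]
It is imposed \emph{from rest} ($x_0=0$) in \cite{orig}, and \emph{from every initial state} in \cite{rev}.

Both versions tie $p$ to the costs by an optimality condition, which their proofs use in the following form. We call $p$ \emph{stationary} if, for each $x$, the function $L(x,\cdot,\cdot)$ has a critical point $(u^\circ(x),w^\circ(x))$ at which it equals zero.

We call a controller \emph{stabilizing} if the origin is globally asymptotically stable for $w\equiv0$, and bounded disturbances produce bounded states and inputs.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
The functions $p,q,r,s$ are real-valued, differentiable, strictly convex and even, and vanish at the origin.
\end{assumption}
\begin{assumption}\label{as:2}
The matrix $A$ is invertible.
\end{assumption}
Each of the four functions then has the origin as its unique minimizer, so Lemma~\ref{lem:cvx}(iv) applies to it. Differentiability is used throughout \cite{orig} and is stated in \cite{rev}. Their rank condition on $B$ is not needed.

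\subsection{The Two Forms of the Theorem}
Let $g$ be the closed convex function with conjugate
\[
g^\ast(\xi):=p^\ast(\xi)+r^\ast(B^\top\xi).
\]
Since $s_\gamma^\ast(\xi)=\gamma^2s^\ast(\gamma^{-2}\xi)$, the Riccati-like equation is
\begin{equation}\label{R}\tag{R}
g^\ast(\xi)=m^\ast(A^\top\xi)+s_\gamma^\ast(\xi)\qquad\forall\xi\in\R^n .
\end{equation}
The two side conditions ask that, for every $x$,
\begin{align}
&g(Ax+\cdot)-s_\gamma(\cdot)\ \text{ is concave},\label{C}\tag{C}\\
&g(Ax+\cdot)-s_\gamma(\cdot)\ \text{ has a unique maximizer}.\label{U}\tag{U}
\end{align}
The original form \cite{orig} states that Problem~\ref{pb} is solvable from rest if and only if \eqref{C} holds, with $p$ satisfying \eqref{R}. The revised form \cite{rev} assumes that $s$ is supercoercive. It states that the problem is solvable from every initial state if and only if \eqref{U} holds, with $m$ convex and $p$ satisfying \eqref{R}. Both add that the sum in \eqref{eq:param} describes all solutions and that the central controller is stabilizing.

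\section{Main Results}

\subsection{Main Theorem}
The central controller and the worst-case disturbance are
\begin{align}
u^\star(z)&:=-\nabla r^\ast\bigl(B^\top\nabla g(z)\bigr),\label{eq:u}\\
\hat w(x)&:=\nabla s^\ast\bigl(\gamma^{-2}A^{-\top}\nabla m(x)\bigr).\label{eq:w}
\end{align}
Along a trajectory of \eqref{eq:sys}, write $z_k=Ax_k+w_k$, $u_k^\star=u^\star(z_k)$ and $\hat w_k=\hat w(x_k)$.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold.

\textup{(a)} \textbf{Sufficiency.} If \eqref{R} holds, the controller $u_k=u_k^\star$ is well defined, is stabilizing with Lyapunov function $p$, and solves Problem~\ref{pb} from every initial state.

\textup{(b)} \textbf{Parametrization.} Suppose that \eqref{R} holds, and that either \eqref{C} holds or $s$ is supercoercive. Then $m$ is strictly convex, $p$ is stationary, and \eqref{U} holds with maximizer $\hat w(x)$. Along every trajectory,
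\begin{align}
J_T=\sum_{k=0}^T\Bigl[&D_{s_\gamma}(w_k,\hat w_k)-D_g(z_k,Ax_k+\hat w_k)\nonumber\\
&-D_r(u_k,u_k^\star)\nonumber\\
&-D_p(z_k+Bu_k,z_k+Bu_k^\star)\Bigr].\label{eq:param}
\end{align}
Thus a causal time-invariant policy solves Problem~\ref{pb} exactly when it keeps this sum nonnegative.

\textup{(c)} \textbf{Necessity.} If $p$ is stationary and Problem~\ref{pb} is solvable from every initial state, then \eqref{R} and all the conclusions of \textup{(b)} hold. Solvability from rest suffices if $w^\circ$ can be chosen differentiable.
\end{theorem}

Parts (a)--(c) contain both directions of the revised form. Parts (a) and (b) contain the sufficiency, parametrization and stability claims of the original form. The last sentence of (c) covers the derivation of \eqref{R} in \cite{orig}, which also differentiates the stationary point. The remaining claim, the necessity of \eqref{C}, is refuted in Section~\ref{sec:ex}. It survives in the following case.

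\begin{corollary}\label{cor}
Under Assumptions \ref{as:1} and \ref{as:2}, if $s(w)=w^\top Sw$, then \eqref{R} implies \eqref{C}.
\end{corollary}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{remark}
We prove (b) here with $s$ supercoercive and $m$ convex, and (c) from every initial state. This is the setting of \cite{rev}. Appendix~\ref{app:A} derives those two properties from the hypotheses of (b), and Appendix~\ref{app:B} treats (c) from rest.
\end{remark}

Define a disturbance gap and a control gap by
\begin{align*}
\alpha(x,w)&:=m(x)+s_\gamma(w)-g(Ax+w),\\
\beta(z,u)&:=r(u)+p(z+Bu)-g(z).
\end{align*}
The terms in $g$, shown to be finite below, cancel in the difference:
\begin{equation}\label{eq:split}
L(x,u,w)=\alpha(x,w)-\beta(Ax+w,u).
\end{equation}

\subsubsection{The control gap}
We first show that
\begin{equation}\label{eq:g}
g(z)=\min_u\{r(u)+p(z+Bu)\}.
\end{equation}
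The expression in braces is strictly convex in $(z,u)$ and is at least $r(u)$. So it has a unique minimizer $u_z$, and the minimum is a finite, nonnegative, strictly convex function of $z$. The substitution $y=z+Bu$ shows that its conjugate is $p^\ast(\xi)+r^\ast(-B^\top\xi)$. Since $r$ is even, this is $g^\ast(\xi)$, which proves \eqref{eq:g}.

The differentiable function $r(u_z)+p(\cdot+Bu_z)$ lies above $g$ and touches it at $z$. Hence the only subgradient of $g$ at $z$ is $\nabla p(z+Bu_z)$, and $g$ is differentiable. The first-order condition for $u_z$ now reads $\nabla r(u_z)=-B^\top\nabla g(z)$. By Lemma~\ref{lem:cvx}(iii) and evenness, $u_z=u^\star(z)$. Thus
\begin{equation}\label{eq:beta}
\beta\ge0,\qquad \beta(z,u^\star(z))=0 .
\end{equation}

\subsubsection{Sufficiency and Lyapunov stability}
Assume \eqref{R}. For any $x,w$, put $\xi=\nabla g(Ax+w)$. By Fenchel--Young,
\begin{align}
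g(Ax+w)&=\xi^\top(Ax+w)-g^\ast(\xi)\nonumber\\
&=[\xi^\top Ax-m^\ast(A^\top\xi)]+[\xi^\top w-s_\gamma^\ast(\xi)]\nonumber\\
&\le m(x)+s_\gamma(w).\label{eq:FY1}
\end{align}
So $\alpha\ge0$. By \eqref{eq:split} and \eqref{eq:beta}, the central controller has $L\ge0$ at each step. Hence $J_T\ge0$, and
\[
p(x_{k+1})-p(x_k)\le s_\gamma(w_k)-q(x_k)-r(u_k^\star).
\]
If $w\equiv0$, then $p(x_k)$ is nonincreasing and $\sum_kq(x_k)\le p(x_0)$. By Lemma~\ref{lem:cvx}(iv), the origin is stable and $x_k\to0$. If $s_\gamma(w_k)\le c$ for all $k$, then $p$ can increase only from the compact set $\{q\le c\}$, and by at most $c$. So $p(x_k)$ is bounded, as is $r(u_k^\star)\le c+p(x_k)$, and hence so are $x_k$ and $u_k^\star$. This proves (a).

\subsubsection{The worst-case disturbance and all controllers}
Assume \eqref{R}, with $s$ supercoercive and $m$ convex. Given $x$, put $\xi=A^{-\top}\nabla m(x)$, and use Lemma~\ref{lem:cvx}(iii) to choose $w$ with $\nabla s_\gamma(w)=\xi$. Fenchel--Young is now an equality for both $m$ and $s_\gamma$, so \eqref{R} gives
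\begin{align}
m(x)+s_\gamma(w)&=\xi^\top(Ax+w)-g^\ast(\xi)\nonumber\\
&\le g(Ax+w).\label{eq:FY2}
\end{align}
Together with \eqref{eq:FY1}, this says that
\begin{equation}\label{eq:BI}
\min_w\alpha(x,w)=0\qquad\forall x .
\end{equation}

Every conclusion of (b) follows from \eqref{eq:BI} and the standing assumptions. At a zero of $\alpha$, both partial gradients of $\alpha$ vanish. Eliminating $\nabla g(Ax+w)$ between them gives
\begin{equation}\label{eq:E}
\nabla m(x)=A^\top\nabla s_\gamma(w).
\end{equation}
By Lemma~\ref{lem:cvx}(iii), this forces $w=\hat w(x)$, which proves \eqref{U}. Next, $m(x)=\max_w\{g(Ax+w)-s_\gamma(w)\}$ is an attained maximum of strictly convex functions of $x$, so it is strictly convex. Both gaps vanish with their gradients at $w=\hat w(x)$, $u=u^\star(Ax+w)$, so $p$ is stationary by \eqref{eq:split}. Finally, apply \eqref{eq:zero} to $\alpha(x,\cdot)$ at $\hat w=\hat w(x)$ and to $\beta(z,\cdot)$ at $u^\star=u^\star(z)$:
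\begin{align*}
\alpha(x,w)&=D_{s_\gamma}(w,\hat w)-D_g(Ax+w,Ax+\hat w),\\
\beta(z,u)&=D_r(u,u^\star)+D_p(z+Bu,z+Bu^\star).
\end{align*}
Summing \eqref{eq:split} along a trajectory gives \eqref{eq:param}. This proves (b).

\subsubsection{Necessity of the Riccati-like equation}
Let $p$ be stationary. Then $u^\circ(x)$ is a critical point of the convex function $\beta(Ax+w^\circ(x),\cdot)$, so $\beta$ vanishes there. By \eqref{eq:split},
\begin{equation}\label{eq:st}
\alpha(x,w^\circ(x))=0\qquad\forall x .
\end{equation}
Run a solving policy with $x_0=x$ and $w_0=w$. By causality these determine $x_1$, and we may take $w_1=w^\circ(x_1)$. Since $\beta\ge0$,
\begin{equation}\label{eq:test}
0\le J_1\le\alpha(x,w)+\alpha(x_1,w^\circ(x_1))=\alpha(x,w).
\end{equation}
This gives \eqref{eq:BI}, and with it the conclusions of (b). In particular, $w^\circ(x)$ solves \eqref{eq:E}. Also $m\ge0$, because $\alpha(x,0)\ge0$.

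Now fix $z$ and let $x$ minimize $m(x)+s_\gamma(z-Ax)$. A minimizer exists because $m\ge0$, $A$ is invertible, and $s_\gamma$ has compact sublevel sets. The first-order condition says that $z-Ax$ solves \eqref{eq:E}. Since $\nabla s_\gamma$ is injective, $z-Ax=w^\circ(x)$, and by \eqref{eq:st} the minimum value is $g(z)$. That is,
\begin{equation}\label{eq:conv}
g(z)=\min_{Ax+w=z}\{m(x)+s_\gamma(w)\}.
\end{equation}
Conjugating this infimal convolution gives
\begin{align*}
g^\ast(\xi)&=\sup_{x,w}\{\xi^\top(Ax+w)-m(x)-s_\gamma(w)\}\\
&=m^\ast(A^\top\xi)+s_\gamma^\ast(\xi),
\end{align*}
which is \eqref{R}. This proves (c). \qed

\subsubsection{Proof of Corollary \ref{cor}}
A quadratic $s$ is supercoercive, so (a) and (b) supply the hypotheses of (c), and \eqref{eq:conv} holds. Hence $g(Ax+w)-s_\gamma(w)$ equals
\[
\min_y\{m(y)+s_\gamma(A(x-y)+w)-s_\gamma(w)\}.
\]
Each function in braces is affine in $w$, so the minimum is concave. \qed

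\section{Discussion on the Proof}

The proofs in \cite{orig,rev} expand the cost about the joint stationary point $(u^\circ,w^\circ)$. They must then move the base point from $u^\circ$ to $u^\star$, and this is what calls for Bregman duality, the three-point identity and the inverse of $B$. The splitting \eqref{eq:split} expands each gap about its own zero, so no base point has to move. Likewise, \eqref{eq:conv} is an identity between finite functions. Conjugating it yields \eqref{R} at every $\xi$, including points where the conjugates are infinite, with no integration and no study of their domains.

The splitting also locates the error in the original necessity claim. The proof in \cite{orig} infers that $\alpha(x,\cdot)$ is convex because its Bregman divergence about $\hat w(x)$ is nonnegative. Convexity requires this at every base point. At the single point $\hat w(x)$, it says only that $\hat w(x)$ is a global minimizer, which is the conclusion drawn in \cite{rev}.

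As in \cite{orig,rev}, the theorem concerns a given storage function. It does not assert that \eqref{R} has a solution for arbitrary $q,r,s$.

\section{Application: Concavity Is Not Necessary}\label{sec:ex}

Take $n=d=1$, $A=\tfrac12$, $B=1$, $\gamma=1$, and
\[
p(x)=x^2,\qquad q(x)=\tfrac34x^2,\qquad r=s,
\]
where $s$ is any function allowed by Assumption~\ref{as:1}. Then $m^\ast(A\xi)=\xi^2/4=p^\ast(\xi)$, so \eqref{R} holds. The policy $u_k=-w_k$ gives $L=0$ at each step, so it solves Problem~\ref{pb} from every initial state. Both choices of $s$ below are supercoercive, so $p$ is also stationary.

\subsection{Failure for Every Storage Function}
Let $s(w)=|w|^{3/2}$. By \eqref{eq:growth} below, \eqref{C} forces $s$ to grow at least quadratically. So \eqref{C} fails, both for this $p$ and for every other $p$ allowed by Assumption~\ref{as:1}.

\subsection{Failure at Every State}
Let $s(w)=w^6-5w^4+15w^2$, which is strictly convex because $s''(w)=30(w^2-1)^2$. By \eqref{eq:g}, $g'(z)=s'(v)$, where $z=v+s'(v)/2$. Therefore
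\[
g''(z)=\frac{s''(v)}{1+s''(v)/2},
\]
which is positive except at $z=\pm9$. At $w=\pm1$, the second derivative of $g(Ax+w)-s(w)$ is $g''(Ax\pm1)$. At least one of these two numbers is positive, so concavity fails for every $x$.

\begin{remark}
For $\gamma>1$ the policy $u_k=-w_k$ still solves the problem, but \eqref{R} fails. So stationarity cannot be dropped from (c).
\end{remark}

\section{Conclusion}
Reading the Riccati-like equation as an infimal convolution reduces the revised nonquadratic $H_\infty$ theorem to the Fenchel--Young inequality, its equality case and one minimization. The same argument gives the sufficiency, parametrization and stability claims of the original form, whose concavity condition is not necessary.

\appendices

\section{Extended Proof of Theorem \ref{thm}(b)}\label{app:A}

\emph{Condition \eqref{C} makes $s$ supercoercive.}
By \eqref{eq:g}, $g$ is even, zero at the origin and positive elsewhere. Apply \eqref{C} with $Ax=-w$ at the three points $w-v$, $w$, $w+v$:
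\[
s_\gamma(w+v)-2s_\gamma(w)+s_\gamma(w-v)\ge2g(v).
\]
At $w=0$ this gives $s_\gamma(v)\ge g(v)$. Taking $w=v,2v,\dots$ and summing twice gives $s_\gamma(kv)\ge k^2g(v)$ for all integers $k\ge1$. For $\|w\|\ge1$, choose $k=\lfloor\|w\|\rfloor$ and $v=w/k$ to obtain
\begin{equation}\label{eq:growth}
s_\gamma(w)\ge\tfrac14\|w\|^2\min_{1\le\|v\|\le2}g(v).
\end{equation}
This step does not use \eqref{R}.

\emph{Equation \eqref{R} and supercoercivity make $m$ convex.}
By \eqref{eq:FY1} with $w=0$, we have $m\ge0$. So $\bar m:=m^{\ast\ast}$ is convex, with $0\le\bar m\le m$ and $\bar m^\ast=m^\ast$. Inequality \eqref{eq:FY1} therefore holds for $\bar m$. So does \eqref{eq:FY2}, if $\nabla m(x)$ is replaced by a subgradient $\eta$ of $\bar m$ at $x$. Hence $\bar m(x)=\max_w\{g(Ax+w)-s_\gamma(w)\}$ for all $x$, and $\bar m$ is strictly convex.

Fix $x$ and such an $\eta$. The functions $\bar m(y)-\eta^\top y$ and $m(y)-\eta^\top y$ have the same infimum, $-m^\ast(\eta)$, and the first attains it only at $x$. A minimizing sequence for the second also minimizes the first, so it converges to $x$ by Lemma~\ref{lem:cvx}(iv). Continuity of $m$ gives $m(x)=\bar m(x)$. \qed

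\section{Extended Proof of Theorem \ref{thm}(c)}\label{app:B}

Let $p$ be stationary with $w^\circ$ differentiable, and let Problem~\ref{pb} be solvable from rest. The derivation of \eqref{eq:conv} used three facts: identity \eqref{eq:st}, that $w^\circ(x)$ solves \eqref{eq:E}, and that $m\ge0$. The first needs only stationarity, so we check the other two.

At the stationary point, $\beta$ vanishes with its gradient. So \eqref{eq:split} gives $\nabla_w\alpha(x,w^\circ(x))=0$. Differentiating \eqref{eq:st} then gives $\nabla_x\alpha(x,w^\circ(x))=0$, and \eqref{eq:E} follows.

The test \eqref{eq:test} is still available at $x=0$. It gives $g\le s_\gamma$, hence $g^\ast\ge s_\gamma^\ast$. Put $\xi=\nabla s_\gamma(w^\circ(x))=\nabla g(Ax+w^\circ(x))$. By \eqref{eq:E}, \eqref{eq:st} and the equality case of Fenchel--Young,
\[
x^\top\nabla m(x)-m(x)=g^\ast(\xi)-s_\gamma^\ast(\xi)\ge0 .
\]
This holds for all $x$, so $m(tx)/t$ is nondecreasing for $t>0$. Its limit as $t\downarrow0$ is $x^\top\nabla m(0)=0$, so $m\ge0$.

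Thus \eqref{eq:conv} holds. It gives \eqref{R} and $\alpha\ge0$. With \eqref{eq:st}, the latter gives \eqref{eq:BI}, and hence the conclusions of (b). \qed

\end{document}
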